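# Congestion-Aware Routing from Few Origins: Rebalancing Can Reduce the Rounding Error Exponentially

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study how to turn a fractional routing and rebalancing plan for a mobility-on-demand fleet into one route per vehicle. The road network is an arbitrary directed graph. Any number of unit requests leave from $S$ origins for arbitrary destinations, and $n$ counts nodes, links and requests. We give a randomized polynomial-time algorithm that serves every request and rebalances every vehicle. It increases total free-flow vehicle time by a factor of at most $1+\varepsilon$, and it places at most $(1+\varepsilon)x+O(\varepsilon^{-2}\log^8(S\log n))$ vehicles on a link of fractional load $x$. Standard roundings have an additive term of order $S$ or $\log n$. The gain depends on rebalancing: without it, a fractional load of $1$ can force an integral load of $S$. With it, an additive term of order $\log S/\log\log S$ is still necessary.**

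## I. Introduction

Routes for an autonomous mobility-on-demand (AMoD) fleet are usually planned as fractional flows, which must then be rounded. Rossi, Iglesias, Zhang and Pavone [1] do so on symmetric road networks by sampling one path per customer. They bound the overload of a link of capacity $c$ by $O(\sqrt{c\log|\mathcal E|})$, provided $c=\Omega(\log|\mathcal E|)$.

Two features of their model play no part in that estimate. Customers with a common origin can be bundled into one flow, which [1] uses to shrink the linear program. Vehicles are also rebalanced, which [1] treats as an extra requirement. This paper shows that the two features together allow a much more accurate rounding, with no symmetry assumption.

*Literature review:* Independent path sampling [2] adds $O(\sqrt{x\log n}+\log n)$ to a load $x$. For short paths, the Local Lemma replaces $n$ by the path length [3]. Rounding each origin's flow separately adds at most $S$. Errors of a single demand are achievable for one origin [4] or one transshipment [5], even with unequal demands. In general directed networks, a factor $\Omega(\log n/\log\log n)$ is unavoidable [6], [7]. The role of rebalancing in fractional plans is studied in [8].

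In undirected graphs, stronger tools exist. One can split a graph into random subgraphs [9], contract well-connected clusters [10], or build integral sparsifiers whose size depends on total terminal capacity [11]. Our construction draws on these ideas, but a directed cluster may be acyclic and cannot be treated as a single junction. Size-independent bounds on path merges in acyclic networks appear in [12]. We know of no earlier bound below $\min\{S,\log n/\log\log n\}$, by more than a constant factor, for directed networks with unrestricted customers, destinations and path lengths.

*Statement of contributions:* First, we round any fractional routing and rebalancing plan with total load $x$, on any directed network, to integral routes with load at most

$$(1+\varepsilon)\,x(e)+O\big(\varepsilon^{-2}\log^8(S\log n)\big)$$

and at most $1+\varepsilon$ times its total free-flow time (Theorem 3.8). Second, the same holds if every trip starts *or* ends at one of $S$ stations (Corollary 3.9). With polylogarithmically many stations and fixed $\varepsilon$, capacities of order $(\log\log n)^8$ therefore suffice where [1] needs order $\log n$. Third, we show that the result fails without rebalancing, and that its dependence on $S$ is optimal up to the power of the logarithm (Theorem 2.2). The results are asymptotic, and the constants are large.

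*Organization:* Section II gives the model and the lower bounds. Section III presents and analyzes the algorithm. Section IV proves a structural lemma used there, and Section V concludes.

## II. Model Description and Problem Formulation

### A. Network flow model

The road network is a directed graph $G(\mathcal V,\mathcal E)$ with capacities $c(e)$ and rational free-flow times $t(e)>0$. For a vector $y$ on links, write $t(y)=\sum_e t(e)y(e)$. The set $\mathcal M$ of unit requests has $S$ distinct origins, and no request ends where it starts. Customers leaving the $i$-th origin form *class* $i$. Put

$$n=|\mathcal V|+|\mathcal E|+|\mathcal M|,\qquad \Lambda=S\lceil\log_2 n\rceil .$$

A *fractional plan* consists of nonnegative rational flows $f_1,\dots,f_S,f_{\rm R}$. The flow $f_i$ sends one unit from origin $i$ to the destination of each customer in class $i$. The rebalancing flow $f_{\rm R}$ has one unit of supply at each request's destination and one unit of demand at its origin. Let $f_{\rm C}=\sum_i f_i$. The total load $x=f_{\rm C}+f_{\rm R}$ is a **circulation**.

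### B. Integral routing and rebalancing

The integral problem of [1] asks for an integer-valued plan with $x\le c$ and minimum $t(f_{\rm C})$. We study how closely an integral plan can follow a given fractional one. We will often use the following consequence of total unimodularity.

**Fact 2.1 (Flow rounding):** Let $f$ be a single-commodity flow with integer supplies, and let $L\ge1$ be an integer. In polynomial time, each $f(e)$ can be rounded up or down to a multiple of $1/L$, preserving the supplies and not increasing $t(f)$.

**Theorem 2.2 (Limits of rounding):**

(a) For every $S\ge2$ there is an instance with $S$ origins and $n=S^{O(S)}$ that has customer flows with $f_{\rm C}\le1$, while every integral routing has load at least $S$ on some link. This instance admits no rebalancing flow.

(b) For infinitely many $S$ there is an instance with $n=S^{O(1)}$ and a fractional plan with $x\le1$, while every integral routing has load $\Omega(\log S/\log\log S)$ on some link.

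*Proof:* We use nested intervals, a familiar device in congestion lower bounds (cf. [6], [13]). Take a directed path $u_1,v_1,u_2,v_2,\dots,u_{d^d},v_{d^d}$. The index set is the interval of level $0$. Each interval of level $j<d$ splits into $d$ equal *children*.

Each interval $I$ of level $j<d$ has one customer, with origin $s_j$ and a private destination $t_I$. For each child $[a,b]$ of $I$, add links $s_j\to u_a$ and $v_b\to t_I$. Splitting each customer evenly among its children gives load at most $1$.

Any route to $t_I$ traverses an entire child of $I$. Following these children from level $0$ downward finds a link used by $d$ customers. Taking $d=S$ proves (a).

For (b), give each of the $k\le d^d$ customers its own origin, linked to the starts of its own children. Arrange $kd^2$ copies in a ring, identifying each customer's destination with its origin in the next copy. The fractional flow is now a circulation, with $f_{\rm R}=0$.

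A route that leaves its copy must circle the ring, so it uses one of the $kd$ links leaving the origins of the first copy. If all loads are below $d$, fewer than $kd^2$ routes do so. Some copy then keeps all its routes and has a link of load $d$, a contradiction. Finally, $S=k^2d^2=d^{O(d)}$. ∎

## III. A Randomized Routing Algorithm

**Definition 3.1 (Approximate rounding):** An $(\varepsilon,\Delta)$*-rounding* of a fractional plan is a choice of one route per customer such that

(i) at most $f_{\rm C}(e)+\varepsilon x(e)+\Delta$ routes use each link $e$, and

(ii) the routes have total time at most $t(f_{\rm C})+\varepsilon t(x)$.

Sampling whole paths loses $\log n$ because a long path meets many capacity constraints. We instead sample overlapping *sections* of paths, each subject to few constraints. The sampled sections do not join up exactly. Since $x$ is a circulation, however, it contains a sparse *repair network* for every class, and these networks overlap little. Each class closes its gaps in its own repair network and is then rounded by Fact 2.1.

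Set $W=\Lambda^a$, where $a$ is a large absolute integer chosen last, and let

$$N=W^2,\qquad \Gamma=\lceil\log^4W\rceil,\qquad \eta=W^{-1/3}.$$

If $\Lambda$ is bounded or $\varepsilon<1/\Lambda$, rounding each class by Fact 2.1 already gives the bound we seek. So assume that $\varepsilon\ge1/\Lambda$ and that $\Lambda$ is large in terms of $a$.

A quantity is *moderate* if it is at most $\Lambda^{O(1)}$ with an exponent independent of $a$. Examples are $S$, $\log n$, $1/\varepsilon$ and $\Gamma$. We choose $a$ so that each of the finitely many moderate expressions below is at most $W^{1/100}$. "With high probability" means with failure probability at most $n^{-10}$.

We need two tools. The first, proved in Section IV, replaces arbitrarily many link constraints by few.

**Lemma 3.2 (Corridors):** Let $N\ge2$ and $h\ge1$ be integers. Suppose at most $N$ paths are given, of which $\nu(e)$ use link $e$. In expected polynomial time one can assign to each path $N$ walks with the same ends (its *versions*), cut the versions into simple paths (*legs*), and partition the legs into *corridors* of at most $hN$ legs each, so that:

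(i) there are $2^{O(\log^4N)}$ legs;

(ii) link $e$ is used by at most $\nu(e)/h+O(\log^4N)$ corridors, and by none if $\nu(e)=0$;

(iii) the total time of all versions is at most $N+1$ times that of the given paths.

**Lemma 3.3 (Selection):** Consider polynomially many independent variables with explicit finite distributions, and polynomially many efficiently computable *counters*. Each counter is a sum of $[0,2]$-valued functions of disjoint sets of variables. Suppose each counter depends on $2^{O(\Gamma)}$ variables and each variable affects $2^{O(\Gamma)}$ counters. For $\theta\in(0,1]$, one can sample the variables in expected polynomial time so that:

(i) every counter of mean at most $\mu$ has value at most $(1+\theta)\mu+O(\Gamma/\theta)$;

(ii) any event determined by $k$ variables has probability at most $\exp(k/W^{10})$ times its probability under independent sampling.

*Proof:* By the Chernoff bound, a counter exceeds $(1+\theta)\mu+3C\Gamma/\theta$ with probability at most $p=e^{-C\Gamma}$. Each such bad event shares variables with $2^{O(\Gamma)}$ others. For a large constant $C$, the Local Lemma holds with all weights equal to $2p$, and the Moser–Tardos algorithm [14] gives (i).

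By [15], the output probability of any event is at most its original probability times $(1-2p)^{-m}$, where $m$ counts the bad events sharing variables with it. Since $m\le k2^{O(\Gamma)}$, this gives (ii). ∎

### A. Step One: Flow Decomposition and Clustering

Cancel cycles in each of $f_1,\dots,f_S,f_{\rm R}$, and round each to multiples of $1/L$, where $L=S+1$. This raises $f_{\rm C}(e)$ and $x(e)$ by at most $1$ and raises no travel time. We keep the same names.

Let $X$ be the multigraph with $Lx(e)$ parallel *arcs* for each link $e$. It is Eulerian and has size polynomial in $n$. Its components can be treated separately, so assume it is connected. Decompose each $Lf_i$ into paths called *strands*, $L$ per customer. Each arc of $X$ belongs to at most one strand. Let $d(U)$ count the arcs with exactly one end in $U$.

We use Räcke's decomposition [16] in its polynomial-time form [17], [18], ignoring arc directions. It gives a laminar family $\mathcal F$ of depth $O(\log n)$, containing the whole vertex set and all singletons, with the following property. For a non-singleton $U\in\mathcal F$, let $w_U(v)$ count the arcs at $v$ whose other end is outside the child of $U$ containing $v$. Then every zero-sum supply vector $b$ on $U$ with $|b|\le w_U$ can be routed in the undirected graph $X[U]$ with congestion $\beta=(\log n)^{O(1)}$.

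We need one consequence. Suppose $b$ is a zero-sum vector on $H\in\mathcal F$, and $|b(U)|\le d(U)$ for all members $U\subsetneq H$. Then for every $Y\subseteq H$,

$$|b(Y)|\le O(\beta\log n)\cdot\#\{\text{arcs between }Y\text{ and }H\setminus Y\}.\tag{1}$$

Indeed, let $b_U$ spread $b(U)$ evenly over the inner ends of the boundary arcs of $U$, and let $b_H=0$. For non-singleton $U$, the vector $b_U$ differs from the sum of its children's vectors by at most $2w_U$. Routing all these differences routes $b$ inside $H$ with congestion $O(\beta\log n)$.

Call $U\in\mathcal F$ *small* if $d(U)\le W$. An *anchor* is a small member containing an origin, and there are $O(S\log n)$ anchors. A customer is *special* if one of its strands crosses the boundary of an anchor, and *ordinary* otherwise. Special customers have $O(LWS\log n)\le N$ strands in total.

The *home* of a class with ordinary customers is the smallest anchor containing its origin. For a home $H$ we use three terms:

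- Its *clusters* are the maximal members properly inside $H$ that are small or are singletons. They partition $H$.
- Its *large sets* are the members properly inside $H$ that contain at least two clusters. They satisfy $d(U)>W$.
- Its *ports* are the arcs entering or leaving one of its clusters.

The origin of a class with home $H$ is a singleton cluster of degree greater than $W$. Hence $H$ has more than $W$ ports. Ordinary strands stay in their home and avoid its anchor clusters. Non-anchor clusters, over all homes, are pairwise disjoint, because a smaller home lies inside an anchor cluster of any larger home containing it.

Cut each ordinary strand at the tails of its ports. Call the parts *customer hops*. Each special strand counts as a single customer hop.

### B. Step Two: Building Connectors

Fix a home $H$ with port set $\Pi$. The *base* of a port is its tail if that lies in $H$, and its head otherwise. Let $\Pi(U)$ be the set of ports based in $U$. A vector $b$ on $\Pi$ is *$\delta$-bounded* if

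$$b(\Pi)=0,\qquad |b(u)|\le\delta\ \ (u\in\Pi),\qquad |b(\Pi(U))|\le\delta\,d(U)\ \ (U\text{ large}).$$

Given permutations $\sigma_1,\dots,\sigma_D$ of $\Pi$, let $\operatorname{cut}(A)$ count the pairs $(k,u)$ for which exactly one of $u,\sigma_k(u)$ lies in $A$.

**Lemma 3.4 (Port permutations):** With high probability one can construct $D=(\log n)^{O(1)}$ permutations and, for every $(k,u)$, an *auxiliary hop*. This is a path that starts with arc $u$, stays in the cluster that $u$ enters (or outside $H$, if $u$ leaves $H$), and ends at the tail of $\sigma_k(u)$. Moreover:

(i) each arc of $X$ lies on at most $2D$ of these hops;

(ii) $\operatorname{cut}(\Pi(U))\le2D\,d(U)$ for every large set $U$;

(iii) every $\delta$-bounded $b$ satisfies $|b(A)|\le\beta_1\delta\operatorname{cut}(A)$ for all $A\subseteq\Pi$, where $\beta_1=(\log n)^{O(1)}$.

*Proof:* Let $K$ be a cluster. Since $X$ is Eulerian, its entering ports can be matched to its leaving ports by arc-disjoint paths through $K$, called *wires*. Give each port a private outer endpoint, and add a return arc from the end of each wire to its start. The resulting graph $K^+$ is Eulerian.

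For any bisection of the outer endpoints, the corresponding $\pm1$ supplies can be routed in undirected $K^+$ with congestion $\beta$. Half the arcs of every cut point each way. The max-flow min-cut theorem therefore gives an integral directed routing with congestion $\lceil2\beta\rceil$.

The cut-matching game [19] adaptively chooses $(\log n)^{O(1)}$ bisections. Whatever perfect matchings are returned across them, their union has edge expansion at least $1/2$ with high probability. We answer each bisection with the routing above, and also route the opposite supplies. The sum of all these flows is a circulation. Choose a common $D$ that exceeds its congestion in every cluster.

Split the flow paths into return arcs and traversals of $K$. If the return arc of a wire is used $y$ times, each of the wire's two ports lies on $y$ traversals. Add $D-y\ge1$ copies of that wire. The traversals now form a $D$-regular bipartite multigraph, which splits into $D$ perfect matchings. For the outside of $H$, simply use $D$ copies of each wire. Combining the matchings defines the $\sigma_k$ and gives (i).

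If exactly one of $u,\sigma_k(u)$ is based in $U$, then one of them is a boundary arc of $U$. This gives (ii).

For (iii), suppose $A$ splits the ports of $K$ with $m_K$ on the minority side. At least $m_K/2$ matching paths cross this split, each through a traversal or a return arc. A return arc is used at most $D-1$ times, and its wire is itself a traversal. So at least $m_K/(2D)$ traversals cross, and $\sum_Km_K\le2D\operatorname{cut}(A)$.

Let $Y$ be the union of the clusters with most of their ports in $A$. Every arc between $Y$ and $H\setminus Y$ is in the minority at some cluster. So is every port in $A\triangle\Pi(Y)$.

Place $b$ at the bases of the ports. A member $U$ inside a cluster contains the bases of at most $d(U)$ ports, so $b/\delta$ satisfies the hypothesis of (1). Hence $|b(A)|\le(O(\beta\log n)+1)\,\delta\sum_Km_K$. ∎

Let $P=\frac12I+\frac1{2D}\sum_k\sigma_k$, viewing permutations as matrices. For $0<|A|\le W/2$, the vector $\mathbf 1_A/|A|-\mathbf 1_{\Pi\setminus A}/|\Pi\setminus A|$ is $(1/|A|)$-bounded. Thus $\operatorname{cut}(A)\ge|A|/\beta_1$, and $A$ has conductance at least $\phi=1/(4D\beta_1)$. Part (iii) also shows that $P$ is irreducible.

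For a lazy irreducible chain with stationary law $\pi$ and conductance profile $\Phi$, Morris and Peres [20] show that $P^T(u,v)\le(1+\gamma)\pi(v)$ once

$$T\ge1+\int_{4\min\pi}^{4/\gamma}\frac{4\,ds}{s\,\Phi(s)^2}.$$

Taking $\gamma=8|\Pi|/W$ gives a moderate $T=O(\phi^{-2}\log W)$ for which all entries of $P^T$ are at most $9/W$.

Draw $F=W\lceil\log^2n\rceil$ independent words of length $T$. Each letter is the identity with probability $1/2$ and a uniform $\sigma_k$ otherwise. Let $Q$ be the average of the resulting permutation matrices. It is doubly stochastic, and by the Chernoff bound its entries are at most $20/W$ with high probability.

The matrix $R=QPQ$ also has entries at most $20/W$. It is the uniform average of $F'=2DF^2$ words of length $2T+1$. A *connector* is a starting port together with one of these words, so it is a sequence of at most $2T+1$ auxiliary hops. Since words act as permutations:

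- each hop occurs at most $(2T+1)F'$ times among the connectors;
- a word of length $l$ moves at most $l\operatorname{cut}(A)$ ports into or out of $A$.

### C. Step Three: Grouping Hops into Corridors

Set

$$\tau=\lceil\Gamma/\varepsilon^2\rceil,\qquad h=\tau L,\qquad h'=2DSL\Lambda^3.$$

We treat customer hops with parameter $h$ and, separately, auxiliary hops with parameter $h'$. In each case:

1. Apply Lemma 3.2 to the hops of each small non-anchor cluster.
2. The hops of any other non-anchor cluster are single links. Give each $N$ identical versions, and group the hops on the same link $h$ (or $h'$) at a time.
3. Apply Lemma 3.2 once to all remaining hops. For customers these are the special strands. For auxiliary hops they are those through anchor clusters or outside a home, at most $S(S+1)WD\le N$ in all.

Each link is involved in at most one cluster, determined by its head, and in the final application. Therefore link $e$ is used by at most

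$$f_{\rm C}(e)/\tau+O(\Gamma)\ \text{ customer corridors and }\ x(e)/\Lambda^3+O(\Gamma)\ \text{ auxiliary corridors.}\tag{2}$$

Every version of a hop has $2^{O(\Gamma)}$ legs. Version $\omega\in\{1,\dots,N\}$ of a sequence of hops means version $\omega$ of each hop.

### D. Step Four: Sampling Repair Networks

Let $\kappa=\lceil\log^2n\rceil$ and $\zeta=1/(4\kappa S(2T+1)h')$. Note that $1/\zeta$ is moderate.

**Lemma 3.5 (Repair networks):** With constant probability one can choose, for every class $i$ with a home, a set $Z_i$ of ports (*hubs*) and a set of connector versions between hubs, so that:

(i) any $W$ consecutive ports of an ordinary class-$i$ strand include a hub of $Z_i$;

(ii) every $\eta$-bounded supply vector supported on $Z_i$ can be routed on the chosen class-$i$ connectors, with at most $W^{-1/4}$ on each;

(iii) each auxiliary corridor contains legs of moderately many chosen connectors, belonging to $O(\Gamma)$ classes;

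(iv) the chosen connectors have total time at most a moderate multiple of $t(x)$.

*Proof:* **Hubs.** For a port $u$ and an auxiliary corridor $C$, consider a uniformly random connector version starting at $u$ and another ending at $u$. Let $g(u,C)$ be the sum of their probabilities of having a leg in $C$. Since $C$ has at most $h'N$ legs, $\sum_ug(u,C)\le2(2T+1)h'$ within each home.

Each port of class $i$'s home joins $Z_i$ with probability $\zeta$. Apply Lemma 3.3 with $\theta=1$ to the counters

$$\sum_i\sum_{z\in Z_i}\min\{1,\,2\kappa\,g(z,C)\}.\tag{3}$$

Their means are at most $1$, so their values are $O(\Gamma)$. The dependency conditions hold because each port or hop lies in $W^{O(1)}$ connector versions, each version has $2^{O(\Gamma)}$ legs, and each corridor has $W^{O(1)}$ legs.

Fix a class, write $Z=Z_i$, and define the imbalance

$$\iota(z)=\sum_{z'\in Z}\big(R(z,z')-R(z',z)\big)\qquad(z\in Z),$$

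with $\iota=0$ outside $Z$. With high probability, (i) holds and

$$\Big|\sum_{z\in Z}Q(u,z)-\zeta\Big|\le\eta,\qquad\Big|\sum_{z\in Z}Q(z,u)-\zeta\Big|\le\eta\qquad(u\in\Pi),\tag{4}$$

$$|\iota(\Pi(U))|\le\eta\,d(U)\qquad(U\text{ large}).\tag{5}$$

To check this, first consider independent sampling. A given instance of (i) fails with probability at most $e^{-\zeta W}$. An instance of (4) fails with probability at most $2e^{-\eta^2W/10}$, by Hoeffding's inequality. Each depends on at most $F$ variables.

For (5), put $A=\Pi(U)$. The quantity $\iota(A)$ has mean zero because $R$ is doubly stochastic. Changing whether $u$ is a hub changes it by at most

$$c_u=\sum_v(R(u,v)+R(v,u))\,|\mathbf 1_A(u)-\mathbf 1_A(v)|\le2.$$

Lemma 3.4(ii) gives $\sum_uc_u\le4(2T+1)D\,d(U)$. By McDiarmid's inequality, the failure probability is at most $2\exp(-d(U)W^{-3/4})$. The event depends on at most $F'\sum_uc_u\le W^3d(U)$ variables.

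In every case the factor in Lemma 3.3(ii) is negligible, and a union bound applies. By (4), every row and column of $R$ has sum $\zeta\pm\eta$ over $Z$. Hence $\iota$ is $2\eta$-bounded.

**Cuts between hubs.** For $A\subseteq Z$, let $\rho(A)=R(A,Z\setminus A)+R(Z\setminus A,A)$. We claim that, for a moderate $\beta_2$, every $\delta$-bounded $b$ supported on $Z$ satisfies

$$|b(A)|\le\beta_2\,\delta\,\rho(A).\tag{6}$$

For each port $u$, let $\mathrm{in}(u)$ be the side, $A$ or $Z\setminus A$, with more weight under $Q(\cdot,u)$. Define $\mathrm{out}(u)$ in the same way using $Q(u,\cdot)$. By (4), these weights are at least $\zeta/4$. Expanding $R=QPQ$ gives

$$E:=\sum_{u,v}P(u,v)\,\mathbf 1[\mathrm{in}(u)\ne\mathrm{out}(v)]\le16\rho(A)/\zeta^2 .$$

Since $P(v,v)\ge1/2$, at most $2E$ ports have $\mathrm{in}(v)\neq\mathrm{out}(v)$. Thus $A'=\{u:\mathrm{in}(u)=A\}$ satisfies $\operatorname{cut}(A')\le6DE$.

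Next put $B=PQ$, and let $\mathrm{side}(z)$ be the side containing hub $z$. Then

$$\sum_{z\in Z}\sum_uB(u,z)\,\mathbf 1[\mathrm{in}(u)\ne\mathrm{side}(z)]\le4\rho(A)/\zeta,$$

$$\sum_{z\in Z}\sum_uB(u,z)\,\mathbf 1[\mathrm{in}(u)\ne\mathrm{in}(z)]\le(T+1)\operatorname{cut}(A').$$

The columns of $B$ sum to one. So the number of hubs with $\mathrm{in}(z)\ne\mathrm{side}(z)$ is at most the sum of the two right-hand sides. Only these hubs distinguish $b(A)$ from $b(A')$, and Lemma 3.4(iii) bounds $|b(A')|$. This proves (6).

Applying (6) to $\iota$ gives $|\iota(A)|\le\rho(A)/2$, and hence

$$R(A,Z\setminus A)=\tfrac12(\rho(A)+\iota(A))\ge\rho(A)/4.\tag{7}$$

Every nontrivial cut also has $\rho(A)\ge\zeta/4$. Let $A$ be its smaller side. If $|A|\le\zeta W/80$, a single row of $R$ already sends at least $\zeta/2-20|A|/W\ge\zeta/4$ across. Otherwise apply (6) to $\mathbf 1_A/|A|-\mathbf 1_{Z\setminus A}/|Z\setminus A|$, which is $80/(\zeta W)$-bounded. This gives $\rho(A)\ge\zeta W/(80\beta_2)\ge\zeta/4$.

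**Connectors.** With the hubs fixed, choose each connector with both ends in $Z_i$ for class $i$ with probability $\kappa/(\zeta F')$, in a uniformly random version.

The expected number of chosen class-$i$ connectors meeting $C$ is at most $2\kappa\sum_{z\in Z_i}g(z,C)$. To see this, consider meetings in the initial $QP$ part. Given that part, the last word ends at a hub with probability at most $2\zeta$, by (4). Meetings in the final $Q$ part are counted in the same way, starting from the other end.

By (3), the expected number of *classes* meeting $C$ is therefore $O(\Gamma)$. The expected number of *connectors* meeting $C$ is at most $S(\kappa/\zeta)(2T+1)h'$, which is moderate. Apply Lemma 3.3 with $\theta=1$ to both counters. This gives (iii).

By (7) and the Chernoff bound, fewer than $\rho(A)$ chosen connectors leave $A$ with probability at most $\exp(-\kappa\rho(A)/(32\zeta))$ under independent sampling. This event depends on at most $F'\rho(A)$ variables, so Lemma 3.3(ii) at most halves the exponent.

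Karger's cut count [21] bounds the number of cuts with $\rho(A)\le j\zeta/4$ by $n^{O(j)}$. So with high probability, at least $\rho(A)$ chosen connectors leave every $A$. Since $\beta_2\eta\le W^{-1/4}$, inequality (6) and the max-flow min-cut theorem give (ii).

Finally, all auxiliary hops together have time at most $2DSL\,t(x)$. By Lemmas 3.2(iii) and 3.3(ii), the chosen connectors have expected time at most $4S(\kappa/\zeta)(2T+1)$ times that. Markov's inequality gives (iv). ∎

### E. Step Five: Section Sampling and Repair

We locate each hub at the tail of its port. List the class-$i$ hubs along an ordinary class-$i$ strand, and divide them into consecutive *batches* of $W$, ignoring an incomplete last batch. Let $r=\lceil1/\varepsilon\rceil$. For an *offset* $j\in\{0,\dots,r-1\}$, let $B_1,\dots,B_m$ be the batches whose index is $j$ modulo $r$.

These batches define sections $0,\dots,m$. Section $k$ is the average of $W$ unit flows along the strand. The $l$-th of them runs from the $l$-th hub of $B_k$ to the $l$-th hub of $B_{k+1}$. For $k=0$ it starts at the origin, and for $k=m$ it ends at the destination. A special strand is a single section for every offset.

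For each offset, the sections sum to the unit flow on the strand. A hop lies in two sections for at most one offset, so it lies in at most $r+1$ sections overall. By Lemma 3.5(i), a section has $O(rW^2)$ hops.

We use the following independent choices.

- Each customer picks a uniformly random strand, offset and version, and takes the first and last sections (a single section if $m=0$).
- Each other section is taken with probability $1/(Lr)$, in a uniformly random version.

Thus every section is taken with probability $1/(Lr)$. Remove cycles from each of its $W$ walks, so that a taken section puts at most one unit on any link.

**Lemma 3.6 (Sampled sections):** With probability $\Omega(\varepsilon)$ these choices can be made so that:

(i) each customer corridor meets at most $(1+O(\varepsilon))\tau$ taken sections;

(ii) the taken sections have total time at most $(1+O(\varepsilon))\,t(f_{\rm C})$;

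(iii) the class-$i$ sections have exactly the supplies of $f_i$, apart from an $\eta$-bounded surplus vector $b_i$ on $Z_i$ (zero if the class has no home).

*Proof:* The number of taken sections meeting a corridor is a counter with mean at most $h(r+1)/(Lr)\le(1+\varepsilon)\tau$. The bound on section lengths gives the dependency conditions of Lemma 3.3. Applying it with $\theta=\varepsilon$ yields (i), since $\Gamma/\varepsilon\le\varepsilon\tau$.

By Lemmas 3.2(iii) and 3.3(ii), the expected time is at most $e^{1/W^{10}}(1+1/N)\,t(f_{\rm C})\le(1+\varepsilon)t(f_{\rm C})$. Markov's inequality gives (ii) with probability at least $\varepsilon/2$.

Every customer sends exactly one unit from its origin and one unit into its destination. All other ends of sections are at hubs. Each choice contributes total surplus zero, and each hub has expected surplus zero under independent sampling. A hub is the end of at most one section and the start of at most one, so $|b_i(z)|\le1/W$.

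For a large set $U$, each variable contributes a number in $[-1,1]$ to $b_i(\Pi(U))$. It contributes zero unless its section, or a strand of its customer, crosses the boundary of $U$. So at most $(r+2)d(U)$ variables matter. Hoeffding's inequality gives

$$\Pr\big[|b_i(\Pi(U))|>\eta\,d(U)\big]\le2\exp\!\big(-\eta^2d(U)/(2r+4)\big).$$

Since $d(U)>W$, Lemma 3.3(ii) and a union bound prove (iii) with high probability. ∎

Route $b_i$ in class $i$'s repair network, removing cycles from each connector walk. Add this to the taken sections and call the result $g_i$. It is a nonnegative flow in $G$ with exactly the supplies of $f_i$.

**Lemma 3.7 (Repaired flows):** For every link $e$,

$$\sum_i\lceil g_i(e)\rceil\le f_{\rm C}(e)+O(\varepsilon)\,x(e)+O(\Gamma^2/\varepsilon^2).$$

Moreover, $\sum_it(g_i)\le t(f_{\rm C})+O(\varepsilon)\,t(x)$.

*Proof:* By Lemma 3.5(ii) and (iii), the connectors meeting any one auxiliary corridor carry at most one unit in total. So $g_i(e)$ is at most an integer: the number of taken class-$i$ sections using $e$, plus the number of auxiliary corridors through $e$ in which class $i$ appears.

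Summing over classes, and using (2) with Lemmas 3.5(iii) and 3.6(i), gives

$$\sum_i\lceil g_i(e)\rceil\le\Big(\frac{f_{\rm C}(e)}\tau+O(\Gamma)\Big)(1+O(\varepsilon))\tau+\Big(\frac{x(e)}{\Lambda^3}+O(\Gamma)\Big)O(\Gamma).$$

This implies the load bound. The repair flow has time at most $W^{-1/4}$ times a moderate multiple of $t(x)$, which is at most $\varepsilon t(x)$. Lemma 3.6(ii) completes the proof. ∎

### F. Complexity and Performance

**Algorithm 1** Routing by section sampling

1. Decompose the plan into strands, and compute homes and clusters.
2. Build the port permutations and connectors.
3. Group the hops into corridors.
4. Sample a repair network for each class.
5. Sample sections and repair them to obtain the flows $g_i$.
6. Round each $g_i$ and the original $f_{\rm R}$ by Fact 2.1, and decompose the results into routes.

**Theorem 3.8 (Rounding with rebalancing):** Let a fractional plan with $S$ origins on any directed network be given, and let $\varepsilon\in(0,1]$. In expected polynomial time one can compute an $(\varepsilon,\Delta)$-rounding with

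$$\Delta=O\big(\varepsilon^{-2}\log^8(S\log n)\big),$$

together with rebalancing routes of load at most $\lceil f_{\rm R}(e)\rceil$ and time at most $t(f_{\rm R})$.

*Proof:* Fact 2.1 with $L=1$ turns $g_i$ into an integral flow bounded by $\lceil g_i\rceil$, without increasing its time. This flow has a single origin, so its path decomposition gives each customer a route to the correct destination. Lemma 3.7, with $\varepsilon$ divided by a constant, gives both guarantees because $\Gamma^2=O(\log^8\Lambda)$. The rebalancing claim is Fact 2.1.

The parameters $W$, $N$ and $F'$ are polynomial in $n$, and by (2) so is the number of corridors. Every step therefore takes expected polynomial time. A run succeeds with probability $\Omega(\varepsilon)=\Omega(1/\Lambda)$. The final guarantees can be checked directly, so we repeat until they hold. ∎

**Corollary 3.9 (Station-based systems):** Suppose every request starts or ends at one of $S$ stations, and a fractional plan has $x\le c$. There is an absolute constant $C$ such that, if all capacities are at least $C\varepsilon^{-3}\log^8(S\log n)$, one can compute in expected polynomial time an integral plan with loads at most $(1+\varepsilon)c$ and total vehicle time at most $(1+\varepsilon)t(x)$. Without the capacity assumption, the loads are at most $(1+\varepsilon)x+O(\varepsilon^{-2}\log^8(S\log n))$.

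*Proof:* Split the customers, and their flows, into those starting at a station and the rest. Apply Theorem 3.8 with $\varepsilon/4$ to the first group, regarding all remaining flow as its rebalancing flow. Do the same for the second group in the reversed network. Keep the customer routes from both applications and round $f_{\rm R}$ by Fact 2.1. The total load is at most $(1+\varepsilon/2)x+2\Delta+1$, and the total time is at most $(1+\varepsilon/2)t(x)$. ∎

On instances of size $S^{O(S)}$ with fractional loads at most $1$, Theorem 3.8 gives load $O(\log^8S)$. Theorem 2.2(a) shows that load $S$ can be necessary at that size when no rebalancing flow exists.

## IV. Construction of Corridors

This section proves Lemma 3.2. Its notation is local. We first reduce to acyclic networks and then treat that case.

### A. Reduction to acyclic networks

The next lemma combines an observation about triples of shortest paths, used by Bodwin [22], with exponential-shift clustering [23].

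**Lemma 4.1 (Acyclic labeling):** Suppose $N\ge2$ paths are shortest paths under common positive lengths $\ell$. In expected polynomial time they can be cut into $2^{O(\log^2N)}$ labeled pieces so that the pieces with any one label have acyclic union, and each link carries $O(\log^2N)$ labels.

*Proof:* If paths $q,q'$ share a link $e$, their *offset* at $e$ is the length of $q$ before $e$ minus the length of $q'$ before $e$. Two common links have equal offsets exactly when they occur in the same order on both paths.

For each triple of paths with a common link, fix one such link. Declare the offset there *regular* for each pair in the triple. A pair has at most $N$ regular offsets. Two paths are *in step* at $e$ if their offset at $e$ is regular. Among any three paths through $e$, two are in step at $e$, because two of them visit $e$ and the triple's fixed link in the same order.

For each path $p$, let $\mathcal U_0(p)=\{p\}$. Obtain $\mathcal U_{j+1}(p)$ from $\mathcal U_j(p)$ as follows. Take each member $\sigma$, a subpath of some $q$, each $q'\ne q$, and each regular offset of $(q,q')$ attained on $\sigma$. Add the subpath of $q'$ from the first to the last link of $\sigma$ having that offset. Then $|\mathcal U_j(p)|\le N^{2j}$.

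Call a link $(u,v)$ *tight for* $p$ if the distance from the start of $p$ to $v$ exceeds its distance to $u$ by exactly $\ell(u,v)$. Tight links form an acyclic graph. Every member of $\mathcal U_j(p)$ is tight for $p$. This follows by induction, since each added subpath has the same ends and length as a tight one.

Let $J=\lceil3\ln N\rceil$. For $e$ on $q$, let $\lambda_p(q,e)$ be the least $j<J$ for which a subpath of $q$ in $\mathcal U_j(p)$ contains $e$, or $J$ if there is none. Then $\lambda_q(q,e)=0$. If $q$ and $q'$ are in step at $e$, their values of $\lambda_p$ at $e$ differ by at most one.

Cut the paths at the ends of all members of all $\mathcal U_J(p)$. This gives $2^{O(\log^2N)}$ pieces, and the vector $(\lambda_p)_p$ is constant on each. Draw independent rate-one exponentials $Y_p$, and label each piece by the $p$ maximizing $Y_p-\lambda_p$. With probability at least $3/4$, all $Y_p<J$. Then each winner has $\lambda_p<J$, so pieces labeled $p$ are tight for $p$.

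For a fixed piece, call $p$ *close* if $Y_p-\lambda_p$ is within $2$ of the maximum. Condition on the $(m+1)$-st largest value and on which $m$ values exceed it. By memorylessness, each of these exceeds it by more than $2$ with probability at least $e^{-2}$, independently. So more than $m$ paths are close with probability at most $(1-e^{-2})^m$. For a suitable $m=O(\log^2N)$, with probability at least $3/4$ every piece has at most $m$ close paths.

At a link $e$, take a maximal set of paths that are pairwise not in step. It has at most two members. Every other path through $e$ is in step with one of them, so its label is close for that member's piece. Thus $e$ carries at most $2m$ labels.

There are only polynomially many distinct subpaths, and success can be checked, which gives the running time. ∎

### B. Corridors in acyclic networks

**Lemma 4.2 (Acyclic corridors):** Let $N\ge2$ and $h\ge1$. Suppose at most $N$ paths have acyclic union, and $\nu(e)$ of them use $e$. In polynomial time they can be rerouted within their union, keeping their ends, and cut into $2^{O(\log^2N)}$ legs. The legs can be grouped into corridors of at most $h$ legs so that $e$ is used by at most $\nu(e)/h+O(\log N)$ corridors. Total time grows by a factor of at most $1+1/N$.

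*Proof:* We recurse, with fixed parameters $d=\lceil64\ln N\rceil$ and $K=2dN^2$. Let $m$ be the number of paths in the current instance. If $m\le4h$, group the whole paths into at most four corridors. Assume $m>4h$.

**Windows and blocks.** Order the links so that each path traverses them in increasing order. The *position* of a path at a point in this order is the vertex it has reached by then. Within an interval of the order, join two paths if they share a link, and call the connected components *groups*.

Divide the order greedily into *windows*. A window ends as soon as some group has more than $63m/64$ paths, and that group is its *core*. A final incomplete window may have no core.

A *block* consists of $4m$ consecutive complete windows. A path is *good* for a block if it belongs to at least $m$ cores in each half. Each core misses fewer than $m/64$ paths, so at most $m/16$ paths are not good.

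If $q$ and $q'$ are good, there is a *transfer*: a path inside the block from the entry position of $q$ to the exit position of $q'$. To see this, track the set of paths whose current position is reachable from the entry of $q$. This set never shrinks. It grows in every window whose core contains $q$ but is not already inside the set. Since it grows fewer than $m$ times, it contains a whole core by the midpoint.

By the same argument in reverse, more than half of the midpoint positions can reach the exit of $q'$. The two sets intersect, which gives the transfer.

A *range* consists of $K$ consecutive blocks. In each range, *select* the block whose links have the least total time. If there are fewer than $8m$ complete ranges, go directly to the recursion below.

**Lanes.** The first $6m$ selected blocks form two *rounds* of $3m$ blocks each. A path is *mobile* if it is good for at least $2m$ blocks in each round. At most $3m/8$ paths are not mobile.

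Put one traveler on each path. We can permute the travelers on mobile paths arbitrarily during the two rounds. Indeed, any permutation is a product of two involutions. In a round, any two mobile paths are both good for at least $m$ blocks. Each exchanged pair can therefore be given its own block, where two transfers perform the exchange.

Let $g=\lfloor m/(2h)\rfloor$, so that $m/4\le gh\le m/2$. Use the next $g$ selected blocks for *boarding*, and the last $g$ for *leaving*. Choose disjoint *platoons* $1,\dots,g$ of $h$ mobile paths each, where platoon $k$ is good for the $k$-th boarding block and the $k$-th leaving block. At least $m/2$ paths qualify for each platoon, so a greedy choice works.

For each path in platoon $k$, remove its part between these two blocks. Let $\nu^\circ(e)$ count the removed parts using $e$. Give each removed part weight $1/h$, and give each platoon an artificial source and sink of unit supply and demand.

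Fact 2.1 rounds this flow to $g$ paths, called *lanes*. Lane $k$ starts where a removed part of platoon $k$ starts. It ends where a removed part of platoon $\pi(k)$ ends, for some permutation $\pi$. At most $\nu^\circ(e)/h+1$ lanes use $e$, and $h$ times the total lane time is at most the time of the removed parts.

Use the two rounds to place the travelers of platoon $\pi(k)$ on the paths of platoon $k$. In boarding block $k$ they transfer to lane $k$. In leaving block $\pi(k)$ they transfer back to their own paths. Every traveler thus reaches its destination.

The $h$ trips along a lane form one corridor. The transfers in any block form at most two corridors. Each selected block has at most $m$ transfers, so transfers add at most a fraction $m/K$ to the total time.

**Recursion.** All other travel is along portions of the original paths, each used by at most one traveler. If lanes were built, the interval between the last boarding block and the first leaving block has at most $3m/4$ such portions. Make it one subinstance.

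There are $O(m^2K)$ other windows. In each complete one, group the portions on its last link into corridors, $h$ at a time. Without that link, every group in the window has at most $63m/64$ paths, and each group becomes a subinstance. The groups of an incomplete window also become subinstances.

The subinstances are link-disjoint and number $N^{O(1)}$. The depth is at most $d$, so there are $2^{O(\log^2N)}$ legs. Link-disjointness also gives polynomial running time.

At each level, a link receives at most $\nu^\circ(e)/h+3$ lane and transfer corridors, and at most $\nu(e)-\nu^\circ(e)$ portions on it remain. The total is at most $\nu(e)/h+3d+4$. Time grows by a factor of at most $(1+N/K)^d\le1+1/N$. ∎

### C. Proof of Lemma 3.2

Solve the minimum-time multicommodity flow problem that sends one unit between the ends of each given path, with capacities $\nu$, on the links with $\nu(e)>0$. By complementary slackness, an optimal solution uses only shortest paths under the common positive lengths $\ell=t+(\text{dual prices})$.

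Round each commodity to multiples of $1/N$ by Fact 2.1. No support grows, so each commodity decomposes into $N$ shortest paths. There are at most $N^2$ of these paths, and at most $N(\nu(e)+1)$ use $e$. Their total time is at most $N$ times that of the given paths.

Apply Lemma 4.1, and let $N_1=2^{O(\log^2N)}$, with $N_1\ge N$, bound the number of pieces. Apply Lemma 4.2 to each label, with parameters $N_1$ and $hN$. Concatenating the rerouted pieces gives the versions.

There are $2^{O(\log^2N_1)}=2^{O(\log^4N)}$ legs. Link $e$ is used by at most

$$\frac{N(\nu(e)+1)}{hN}+O(\log^2N)\cdot O(\log N_1)=\frac{\nu(e)}h+O(\log^4N)$$

corridors. The total time is at most $N(1+1/N)=N+1$ times the original. ∎

## V. Conclusions and Future Work

Rebalancing makes the total vehicle flow a circulation, and a circulation contains enough alternative routes for each origin to repair its own sampling errors. On any directed network, this reduces the additive rounding error to $O(\varepsilon^{-2}\log^8(S\log n))$, at the price of a factor $1+\varepsilon$ in load and total free-flow time. Without rebalancing, an error linear in $S$ can be unavoidable.

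Three questions remain open. We do not know whether the dependence on $\log\log n$ can be removed, or whether the exponent $8$ can be lowered to match Theorem 2.2(b). The algorithm has also not been implemented, and a simpler form of section sampling would be needed for real-time use.
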